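\documentclass[runningheads,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathfrak{K}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\conj}[1]{\ulcorner #1\urcorner}

\begin{document}
\title{On the Turing complexity of learning two subgroups of the rationals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Learning Two Subgroups of the Rationals}
\institute{}
\maketitle

\begin{abstract}
Bazhenov and San Mauro have shown that a pair of computable structures can be
learnable in the limit (up to isomorphism) without having a computable learner.
In this paper, we give a short and elementary proof of their theorem, in which
the two structures are additive groups of rationals. The proof also yields more:
every learner for our pair computes the Halting set. Hence their upper bound
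$\mathbf{0}'$ for finite families is optimal, which answers a question of theirs.
\end{abstract}

\section{Introduction}

In the model of inductive inference proposed by Gold~\cite{Gold}, a
\emph{learner} receives an infinite stream of data and must arrive at a correct
explanation of it after finitely many wrong guesses. The data usually describe a
language or a function. Data describing an arbitrary structure were considered
by Glymour~\cite{Glymour} and by Martin and Osherson~\cite{MO}. We work in the
framework of Bazhenov, Fokina, K\"otzing, and San Mauro~\cite{FKS,BFS}, where the
learner observes growing finite pieces of a structure from a given family and has
to identify its isomorphism type.

In~\cite{BS}, Bazhenov and San Mauro studied which oracles are needed when the
family is finite and its members are computable. They proved that $\mathbf{0}'$
learns every such family that can be learned at all, and they asked whether some
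intermediate degree does so too. Their main theorem provides a learnable pair
with no computable learner. Its proof codes a $\Delta^0_3$ set into a sequence of
labelled graphs, by means of a $\Pi^0_2$-complete index set and an enumeration
lemma of Alaev. Learnability is then derived from the characterization by
infinitary sentences obtained in~\cite{BFS}.

In this paper, we prove that theorem without any of these tools. We take two
subgroups of $\Q$ in which the powers of the $m$th prime allowed in denominators
are bounded by the $m$th settling time of $\emptyset'$, with one extra power
allowed for even $m$ in one group and for odd $m$ in the other. A learner which
has committed itself to the first group, and is then shown a suitable copy of the
second, cannot change its mind until it sees a denominator exceeding a prescribed
settling time. So every learner computes $\emptyset'$. This also gives a negative
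answer to the question about intermediate degrees.

The ingredients are classical, and we prove the little that we need of them.
Locking sequences are due to Blum and Blum~\cite{BB}, and were adapted to
structures in~\cite{FKS,BFS}. Our learners follow Gold's method of identification
by enumeration. The subgroups of $\Q$ were classified by Baer~\cite{Baer}, and
their effective theory goes back to Mal'cev~\cite{Malcev}. They have served as
examples in the study of computable Scott sentences~\cite{KS,Ho}, and in the
learning of subgroups from positive data~\cite{Gao}. Finally, a result close in
spirit to ours was obtained for languages by Cipriani, Ritter, and San
Mauro~\cite{CRS}: one can learn from an enumeration of a c.e.\ set whether it is
contained in $\emptyset'$, but one cannot do so computably.

\section{Preliminaries}

For computability theory we follow~\cite{Soare}. We write $\emptyset'_s$ for the
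finite part of the Halting set $\emptyset'$ that has been enumerated by stage~$s$.

\subsubsection*{Structures and listings.}
As in~\cite{BFS}, structures are countably infinite and signatures are finite and
relational. In particular, an abelian group is given by the ternary relation
$x+y=z$. A \emph{copy} of $\A$ is a structure $\St\cong\A$ with domain $\omega$,
and $\St{\restriction}_s$ is its substructure on $\{0,\dots,s\}$.

A \emph{listing} of $\A$ is a sequence $a_0,a_1,\dots$ in which every element of
$\A$ occurs exactly once. It induces a copy of $\A$, namely the one for which
$j\mapsto a_j$ is an isomorphism, and every copy arises in this way. A
\emph{string in $\A$} is a nonempty finite sequence $\tau=(a_0,\dots,a_s)$ of
distinct elements of $\A$. In the same way, it induces a structure $[\tau]$ on
$\{0,\dots,s\}$.

\subsection{The learning framework}

Let $\K$ be a finite family of pairwise nonisomorphic structures. We use the
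definitions of~\cite{BS}.
\begin{itemize}
\item A \emph{learner} is a function $M$ which assigns to each
$\St{\restriction}_s$, where $\St$ is a copy of a member of $\K$, either a
\emph{conjecture} $\conj{\A}$ with $\A\in\K$, or the symbol~``?''. It is
\emph{$X$-computable} if an algorithm with oracle $X$ computes it on all these
inputs.
\item $M$ \emph{learns} $\K$ if $\lim_s M(\St{\restriction}_s)=\conj{\A}$
whenever $\St$ is a copy of $\A\in\K$. If there is such an $M$, then $\K$ is
\emph{learnable}.
\end{itemize}
We abbreviate $M([\tau])$ to $M(\tau)$. Thus $M$ learns $\K$ exactly when it
converges to $\conj{\A}$ along every listing of every $\A\in\K$. The only general
fact that we need is the existence of locking sequences.

\begin{lemma}[after Blum and Blum~\cite{BB}]\label{lem:lock}
If $M$ learns $\K$ and $\A\in\K$, then there is a string $\sigma$ in $\A$ such
that $M(\tau)=\conj{\A}$ for all strings $\tau\supseteq\sigma$ in $\A$. We say
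that $\sigma$ \emph{locks} $M$ on~$\A$.
\end{lemma}

\begin{proof}
Otherwise, every string in $\A$ has an extension $\tau$ in $\A$ with
$M(\tau)\neq\conj{\A}$. Fix a listing $a_0,a_1,\dots$ of $\A$. Starting from
$(a_0)$, alternately pass to such an extension and append the first $a_j$ that is
still missing. This produces a listing of $\A$ along which $M$ is wrong infinitely
often, a contradiction. \qed
\end{proof}

\section{The upper bound on the complexity of learners}

For completeness, we first observe that Lemma~\ref{lem:lock} gives a direct proof
of the upper bound. The idea of checking the universal type of one tuple from each
structure comes from~\cite{BS}. The proof of the main theorem does not depend on
this section.

\begin{theorem}[Bazhenov and San Mauro]\label{thm:upper}
Every learnable finite family $\K$ of computable structures has a
$\mathbf{0}'$-computable learner.
\end{theorem}

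\begin{proof}
Suppose that $M$ learns $\K=\{\A_0,\dots,\A_k\}$, and let $\sigma_i$ lock $M$ on
$\A_i$. Effectively list all pairs $(\bar x,i)$, where $i\leq k$ and $\bar x$ is a
tuple of distinct numbers of the same length as $\sigma_i$. Say that
$\St{\restriction}_s$ \emph{refutes} $(\bar x,i)$ if it contains $\bar x$ and has
no embedding into $\A_i$ sending $\bar x$ to $\sigma_i$. This is decidable in
$\mathbf{0}'$, and a refuted pair stays refuted as $s$ grows. The new learner
outputs $\conj{\A_i}$ for the first pair $(\bar x,i)$ that is not yet refuted.

Let $\St$ be a copy of $\A_j$. The preimage of $\sigma_j$ under an isomorphism
gives a pair which is never refuted. So the new learner converges to
$\conj{\A_i}$, where $(\bar x,i)$ is the first pair which is never refuted. Take a
listing of $\St$ that begins with $\bar x$. Each of its initial segments
$\tau\supseteq\bar x$ is carried by an embedding to a string in $\A_i$ extending
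$\sigma_i$, and so $M(\tau)=\conj{\A_i}$. Since $M$ learns $\K$, we get $i=j$. \qed
\end{proof}

\section{A matching lower bound on the complexity of learners}

We now come to the main theorem. Its first sentence is the result of~\cite{BS},
and its second sentence is the strengthening announced in the introduction.

\begin{theorem}\label{thm:lower}
Some learnable pair $\K$ of computable structures has no computable learner. In
fact, $\K$ is learned by an $X$-computable learner if and only if
$\emptyset'\leq_T X$.
\end{theorem}

\begin{proof}
We define the pair, describe a learner for it, and then compute $\emptyset'$ from
an arbitrary learner.

\subsection*{Preliminaries of the construction}

Let $p_0<p_1<\cdots$ be the primes. For $q\in\Q$, let $v_m(q)$ be the exponent of
$p_m$ in $q$, with $v_m(0)=\infty$. Every function $f\colon\omega\to\omega$
determines an additive group
\[
  G(f):=\{q\in\Q \,\colon v_m(q)\geq -f(m)\text{ for all }m\}\supseteq\mathbb{Z}.
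\]
We note two facts.
\begin{enumerate}
\item[(a)] If $f$ and $g$ differ at only finitely many places, then
$G(f)\cong G(g)$, via multiplication by $\prod_m p_m^{f(m)-g(m)}$.
\item[(b)] If the relation $f(m)>s$ is c.e., then $G(f)$ is a c.e.\ subset of
$\Q$, uniformly in an index for that relation. Indeed, for a given $q$ only the
primes dividing its denominator have to be checked.
\end{enumerate}
For a string $\tau$ of rationals, the structure $[\tau]$ just records which entries
are sums of which. So it can be computed from $\tau$, and it does not depend on the
subgroup of $\Q$ in which $\tau$ is viewed.

\subsection*{Construction}

Let $\mu(m)$ be the least $s$ such that $\emptyset'_s$ and $\emptyset'$ agree on
$\{0,\dots,m\}$. The function $\mu$ is nondecreasing and $\emptyset'$-computable.
The relation $\mu(m)>s$ is c.e., as it says that some number $\leq m$ enters
$\emptyset'$ after stage $s$. For $i\in\{0,1\}$, put
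\[
  \A_i:=G(f_i),\qquad\text{where}\quad
  f_i(m):=\begin{cases}
    \mu(m)+1, & \text{if } m\equiv i \pmod 2,\\
    \mu(m),   & \text{otherwise.}
  \end{cases}
\]
By~(b), each $\A_i$ has a computable listing, and hence a computable copy. Our
pair $\K$ consists of these two copies. Since learning depends only on isomorphism
types, we keep working with $\A_0$ and $\A_1$ inside $\Q$.

\subsection*{Verification}

\emph{The pair has a $\mathbf{0}'$-computable learner.}
Say that $\St{\restriction}_s$ \emph{refutes} $(x,i)\in\omega\times\{0,1\}$ if,
for some $m\leq s$, it shows that $x$ is divisible by $k=p_m^{f_i(m)+1}$, in the
sense that it contains elements $y,2y,\dots,ky$ with $ky=x$. The learner outputs
$\conj{\A_i}$ for the lexicographically least pair $(x,i)$ that is not yet refuted.
This learner is computable from $\mu$, and a refuted pair stays refuted.

Let $\St$ be a copy of $\A_i$, and identify its elements with the corresponding
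rationals. The pair $(1,i)$ is never refuted, since $p_m^{-f_i(m)-1}\notin\A_i$
for all $m$. On the other hand, every pair $(q,1-i)$ is eventually refuted: choose
$m\equiv i\pmod 2$ with $v_m(q)\geq 0$; then $q/p_m^{f_i(m)}\in\A_i$ and
$f_i(m)=f_{1-i}(m)+1$. So the least pair which is never refuted has second
coordinate $i$, and the learner converges to $\conj{\A_i}$. In particular,
$\A_0\not\cong\A_1$.

\medskip\noindent
\emph{Every learner computes $\emptyset'$.}
Suppose that an $X$-computable $M$ learns $\K$, and fix a string $\sigma$ which
locks $M$ on $\A_0$. Given any $n$ such that $p_n$ exceeds all denominators
in~$\sigma$, we decide whether $n\in\emptyset'$ as follows. Let
\[
  g_n(m):=\begin{cases}
    f_0(m), & \text{if } m<n,\\
    f_1(m), & \text{if } m\geq n.
  \end{cases}
\]
The group $G(g_n)$ contains the entries of $\sigma$. By~(b), uniformly in $n$ we
can compute a listing of $G(g_n)$ that begins with $\sigma$. By~(a), we have
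$G(g_n)\cong\A_1$. Hence, using $X$, we can find an initial segment
$\tau\supseteq\sigma$ of this listing with $M(\tau)=\conj{\A_1}$. Let $d$ be the
largest denominator in $\tau$.

Since $\sigma$ locks $M$ on $\A_0$, some entry $q$ of $\tau$ lies outside $\A_0$.
That is, $v_m(q)<-f_0(m)$ for some $m$. As $q\in G(g_n)$, we must have $m\geq n$.
Therefore
\[
  d\ \geq\ p_m^{f_0(m)+1}\ >\ \mu(m)\ \geq\ \mu(n),
\]
and so $n\in\emptyset'$ if and only if $n\in\emptyset'_d$. This procedure works for
all but finitely many $n$, which proves that $\emptyset'\leq_T X$. \qed
\end{proof}

\begin{remark}
The proof in~\cite{BS} defeats each computable learner on a \emph{computable} copy,
and so does ours. The listings of the groups $G(g_n)$ are computable. If $M$ is
computable and no string locks it on $\A_0$, then the listing built in
Lemma~\ref{lem:lock} can be taken to be computable too, because the required
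extensions can be found by searching through the c.e.\ set $\A_0$.
\end{remark}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together settle the question raised
at the end of~\cite[Section~3]{BS}.

\begin{corollary}
Let $\mathbf{d}$ be a Turing degree. Every learnable finite family of computable
structures has a $\mathbf{d}$-computable learner if and only if
$\mathbf{d}\geq\mathbf{0}'$. In particular, no degree
$\mathbf{0}<\mathbf{d}<\mathbf{0}'$ has this property.
\end{corollary}

\section{Conclusion}

We end with an observation and a direction for further work. The proof of the
equivalence in Theorem~\ref{thm:lower} uses nothing about $\emptyset'$ except that
it is c.e. Thus, for every c.e.\ set $W$, the settling time of $W$ gives two
computable groups which are learned by an $X$-computable learner exactly when
$W\leq_T X$.

This suggests studying, for a learnable finite family of computable structures, the
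set of all degrees that compute a learner for it. Such a set is closed upwards and
contains $\mathbf{0}'$, and we have just seen that every cone with a c.e.\ base
occurs. It would be interesting to know which other sets of degrees do.

\begin{thebibliography}{99}

\bibitem{Baer}
Baer, R.: Abelian groups without elements of finite order. Duke Math. J.
\textbf{3}, 68--122 (1937)

\bibitem{BFS}
Bazhenov, N., Fokina, E., San Mauro, L.: Learning families of algebraic structures
from informant. Inf. Comput. \textbf{275}, 104590 (2020). arXiv:1905.01601

\bibitem{BS}
Bazhenov, N., San Mauro, L.: On the Turing complexity of learning finite families
of algebraic structures. arXiv:2106.14515 (2021)

\bibitem{BB}
Blum, L., Blum, M.: Toward a mathematical theory of inductive inference. Inf.
Control \textbf{28}, 125--155 (1975)

\bibitem{CRS}
Cipriani, V., Ritter, M., San Mauro, L.: The tolerant learning hierarchy for c.e.\
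sets. arXiv:2607.06694 (2026)

\bibitem{FKS}
Fokina, E., K\"otzing, T., San Mauro, L.: Limit learning equivalence structures.
In: Algorithmic Learning Theory (ALT 2019). arXiv:1902.08006

\bibitem{Gao}
Gao, Z., Jain, S., Khoussainov, B., Li, W., Melnikov, A., Seidel, K., Stephan, F.:
Random subgroups of rationals. arXiv:1901.04743 (2019)

\bibitem{Glymour}
Glymour, C.: Inductive inference in the limit. Erkenntnis \textbf{22}, 23--31
(1985)

\bibitem{Gold}
Gold, E.M.: Language identification in the limit. Inf. Control \textbf{10},
447--474 (1967)

\bibitem{Ho}
Ho, M.-C.: Describing groups. arXiv:1512.03729 (2015)

\bibitem{KS}
Knight, J.F., Saraph, V.: Scott sentences for certain groups. arXiv:1606.06353
(2016)

\bibitem{Malcev}
Mal'cev, A.I.: On recursive abelian groups. Soviet Math. Dokl. \textbf{3},
1431--1434 (1962)

\bibitem{MO}
Martin, E., Osherson, D.: Elements of Scientific Inquiry. MIT Press (1998)

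\bibitem{Soare}
Soare, R.I.: Turing Computability: Theory and Applications. Springer (2016)

\end{thebibliography}

\end{document}
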